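# Manifold-Valued Propagation Is Governed by the Fundamental Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Directions, phases, and rotations are common labels in graph-based learning, and interpolating them by minimizing a Dirichlet energy is a non-convex problem. Wasserstein propagation replaces it with a convex problem over distributions, and experiments have suggested that nothing is lost. We determine the loss, up to constants, for every closed Riemannian manifold of labels. On graphs with $N$ vertices it is a bounded factor if the manifold is simply connected, and a factor $\Theta(\log N)$ otherwise. We then show that no efficient method does better. On every closed manifold that is not simply connected, beating the logarithm would put NP in slightly superpolynomial time, and a companion bound in terms of the optimal energy is tight unless P = NP. The proof rests on a hardness theorem for equations that holds in all groups at once. It also settles the approximability of least-squares angular synchronization and rotation averaging.

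## 1. Introduction

Label propagation extends values known at a few vertices of a graph by making them vary as little as possible along edges. For real labels this is a linear problem (Zhu et al., 2003). Many labels, however, lie on a manifold: a wind direction is a point of a circle, and a camera orientation is a point of $SO(3)$. The energy is then non-convex, and it is not clear how well it can be minimized.

Solomon et al. (2014) proposed encoding such labels as Dirac masses and propagating distributions under the quadratic Wasserstein distance. They proved that the result stays peaked on the real line. They observed the same behavior on other domains, including the circle, and left its proof open. Such a proof would make manifold-valued learning a convex problem.

Similar relaxations are used in imaging (Lellmann et al., 2013), and Lavenant (2019) developed a continuum theory for Euclidean targets. For unsquared distances the relaxation is the earthmover program of Chekuri et al. (2004). Hardness results for that problem (Manokaran et al., 2008; Chen & Zhu, 2026) concern specially constructed finite metric spaces. For phases and rotations, earlier work gives spectral guarantees (Bandeira et al., 2013) and constant-factor results for maximization versions (Zhang & Huang, 2006; Bandeira et al., 2016; Briët et al., 2017). To our knowledge, no super-constant hardness of minimizing the Dirichlet energy was known for any fixed manifold.

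Our goal is to determine how accurate Wasserstein propagation is, and how accurate any efficient method can be. Up to constants the two answers coincide, and they depend only on whether every loop in the manifold can be contracted. Labels on the two-sphere can be propagated within a constant factor of the least energy. For labels on a circle, a torus, or $SO(3)$, the best possible factor is logarithmic.

The upper bounds adapt the singular projections of Hardt & Lin (1987). The main contribution is the matching hardness theorem. It uses the logarithmic energy of a vortex (Bethuel et al., 1994; Alicandro & Cicalese, 2009) as the penalty for violating an equation in the fundamental group.

**Overview** We begin with cases in which peaked labels do and do not stay peaked (§2). We then state the main theorem and determine the accuracy of the relaxation (§3), before proving that this accuracy is optimal (§4). We close with an extension to synchronization (§5) and remarks on computation (§6).

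## 2. Preliminaries and Motivation

### 2.1. Labels on a Manifold

Let $M$ be a connected Riemannian manifold of positive dimension, compact and without boundary, with distance $d$. The letters $c$ and $C$ denote positive constants that depend at most on $M$ and may change from line to line.

An *instance* is a connected multigraph $G=(V,E)$ with $N\ge2$ vertices, weights $\omega_e>0$, and labels $y_v\in M$ on a nonempty set $V_0\subseteq V$.

> MANIFOLD-VALUED PROPAGATION
>
> Among maps $f:V\to M$ that agree with the labels, minimize $\mathcal E[f]:=\sum_{e=(v,w)}\omega_e\,d(f_v,f_w)^2$.

We call the minimum $\mathrm{OPT}$. Wasserstein propagation instead minimizes
$$\mathcal E[\rho]:=\sum_{e=(v,w)}\omega_e\,\mathcal W_2^2(\rho_v,\rho_w)$$
over $\rho:V\to\mathrm{Prob}(M)$ with $\rho_v=\delta_{y_v}$ on $V_0$. Here $\mathcal W_2^2$ is the least value of $\mathbb E\,d(Y,Y')^2$ over couplings. We call this minimum $\mathrm{WP}$. Clearly $\mathrm{WP}\le\mathrm{OPT}$, with equality exactly when some minimizer consists of Dirac masses.

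The linear program of Solomon et al. (2014) restricts the distributions to finitely many bins, which we take to include the labels. Its value tends to $\mathrm{WP}$ as the bins become dense, while its peaked solutions cost at least $\mathrm{OPT}$. Any gap between the two values therefore persists for all sufficiently fine bins.

### 2.2. Propagating Peaked Distributions

On complete simply connected manifolds of nonpositive curvature, taking barycenters does not increase distances (Sturm, 2003), so nothing is lost there. The same is true on spheres, including the circle, when the labels are not too spread out.

**Proposition 1.** *If $M$ is a round unit sphere and all labels lie in a closed hemisphere, then $\mathrm{WP}=\mathrm{OPT}$.*

*Proof.* Let $p$ be the pole of the hemisphere. For $Y\sim\rho$, let $m$ be the projection of $\mathbb EY$ onto $p^\perp$, and put $\sigma^2=\mathbb E|Y-m|^2=1-|m|^2$. The point $b=m+\sigma p$ lies on the sphere. It equals $y$ when $\rho=\delta_y$ with $y$ in the hemisphere.

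Since $\mathbb E(Y-m)$ is parallel to $p$, an optimal coupling of $\rho$ and $\rho'$ satisfies
$$\mathbb E|Y-Y'|^2\ge|m-m'|^2+(\sigma-\sigma')^2=|b-b'|^2 .$$
Thus $\cos d(b,b')\ge\mathbb E\cos d(Y,Y')\ge\cos\mathcal W_2(\rho,\rho')$, because $\cos\sqrt t$ is convex on $[0,\pi^2]$. Replacing each $\rho_v$ by its point $b$ does not increase the energy. □

Without such a restriction, three unlabeled vertices give a counterexample.

**Proposition 2.** *There is an instance on the circle with no peaked minimizer. This remains true for the linear program with twelve equally spaced bins.*

*Proof.* Take $M=\mathbb R/12\mathbb Z$ and a triangle $v_0v_1v_2$ with unit weights. Join $v_i$, with weight $3$, to vertices labeled $2i-3$ and $2i+3$. If $v_i$ is placed at $x$, these two edges cost $54+6\,d(x,Z_i)^2$, where $Z_i=\{2i,2i+6\}$. The uniform distributions on the sets $Z_i$ are at mutual distance $2$, so their energy is $162+12=174$.

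Given a map $f$, let $z_i\in Z_i$ be nearest to $f_{v_i}$, and put $t^2=\sum_i d(f_{v_i},z_i)^2$. The three distances between the $z_i$ lie in $\{2,4\}$ and are not all $2$, so their squares sum to at least $24$. The triangle inequality gives
$$\mathcal E[f]\ge162+6t^2+\big(\sqrt{24}-2t\big)_+^2\ge176.4 .\qquad□$$

The two atoms trade places as one goes around the triangle, as in Lavenant's (2019) counterexample to the superposition principle. It remains to find out how large the loss can be.

## 3. The Accuracy of Wasserstein Propagation

Let $\mathrm{gap}_M(N)$ be the supremum of $\mathrm{OPT}/\mathrm{WP}$ over instances with at most $N$ vertices and $\mathrm{WP}>0$. Call an instance *normalized* if its weights sum to one. We write $h(x)=x\log(2+1/x)$, an increasing concave function with $h(0)=0$.

**Theorem.** *Let $M$ be as in §2.1.*

1. *If $M$ is simply connected, then $\mathrm{gap}_M(N)\le C$.*
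2. *Otherwise $c\log N\le\mathrm{gap}_M(N)\le C\log N$, and normalized instances satisfy $\mathrm{OPT}\le C\,h(\mathrm{WP})$.*

*All these upper bounds are attained by efficient rounding. If $M$ is not simply connected, they are also optimal among efficient algorithms:*

3. *No polynomial-time algorithm approximates $\mathrm{OPT}$ within a factor $c\log N$, unless 3SAT formulas of size $s$ can be decided in time $s^{(\log\log s)^{O(1)}}$.*
4. *For every sufficiently small fixed $\varepsilon>0$, it is NP-hard to distinguish normalized instances with $\mathrm{OPT}\le\varepsilon$ from those with $\mathrm{OPT}\ge c\,h(\varepsilon)$. In particular, approximation within any constant factor is NP-hard.*

We prove parts 1 and 2 here and parts 3 and 4 in §4. The model of computation is described in §6.

### 3.1. Rounding

Embed $M$ smoothly in $\mathbb R^D$ with $D\ge3$. Euclidean and geodesic distances on $M$ are then comparable. We will take the mean of each distribution and project it back to $M$, using a projection whose singularities are placed at random. The construction is that of Hardt & Lin (1987), and we include a proof in the form we need.

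Put $q=3$ if $M$ is simply connected and $q=2$ otherwise.

**Proposition 3.** *There are a random map $P$ from the convex hull of $M$ to $M$, fixing $M$ pointwise, and a random function $\kappa\ge0$, such that for all $x,x'$ and $t>0$,*
$$\Pr[\kappa(x)\le t]\le Ct^q,\qquad d(Px,Px')\le C\min\Big(1,\frac{|x-x'|}{\kappa(x)}\Big)\ \text{ almost surely}.$$

*Proof.* Let $U$ be the union of the closed unit lattice cubes that come within distance $1$ of $M$. Dilate the embedding so that the nearest-point projection $\pi$ is smooth near $U$, and let $Q$ be a lattice box containing $U$.

We define an $M$-valued map $\Phi$ on the cells of $Q$, in order of dimension. On $U$ let $\Phi=\pi$. On the other cells of dimension less than $q$, choose any Lipschitz extension. This is possible because $M$ is connected, and simply connected when $q=3$. On each remaining cell, with center $z$, put
$$\Phi(x)=\Phi(\tilde x),\qquad \tilde x=z+\frac{x-z}{2|x-z|_\infty}.$$

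Let $\kappa_0(x)$ be the $q$-th smallest of the numbers $\operatorname{dist}(x_i,\frac12+\mathbb Z)$. This function is $1$-Lipschitz and at most $\frac12$. On a cell of dimension at least $q$ we have $\kappa_0(\tilde x)=\kappa_0(x)/(2|x-z|_\infty)$, and $x\mapsto\tilde x$ has local Lipschitz constant at most $C/|x-z|_\infty$. By induction, $\Phi$ is defined wherever $\kappa_0>0$ and has local Lipschitz constant at most $C/\kappa_0$ there. Give it arbitrary values where it is undefined.

If $|x-x'|\le\kappa_0(x)/2$, we integrate this bound along the segment. Otherwise we use the diameter of $M$. In both cases
$$d(\Phi x,\Phi x')\le C\min\big(1,|x-x'|/\kappa_0(x)\big).\tag{1}$$

For $a$ in a small fixed ball about the origin, $\psi_a=\pi(\cdot+a)|_M$ is $C^1$-close to the identity. It is therefore a diffeomorphism of $M$ with $2$-Lipschitz inverse. Choose $a$ uniformly in this ball, and set $P(x)=\psi_a^{-1}\Phi(x+a)$ and $\kappa(x)=\kappa_0(x+a)$. The event $\kappa(x)\le t$ confines some $q$ coordinates of $a$ to sets of length $O(t)$, which gives the tail bound. □

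The averaging step will be used again in §5, so we state it separately.

**Proposition 4.** *Let $q\ge2$. Suppose that nonnegative random variables $\kappa_v$ and $X_e$ and numbers $s_e\ge0$ satisfy*
$$\Pr[\kappa_v\le t]\le Ct^q,\qquad \mathbb E[X_e\mid\kappa_v]\le C\min(1,s_e/\kappa_v^2)\quad\text{for }e=(v,w).$$
*Put $S=\sum_e\omega_es_e$ and $X=\sum_e\omega_eX_e$. With probability at least $\frac12$, we have $X\le CS$ if $q\ge3$, and $X\le CS\log N$ if $q=2$. If the weights sum to one, then $\mathbb EX\le C\,h(S)$.*

*Proof.* For $T>0$,
$$\mathbb E\min(T,\kappa_v^{-2})\le1+\int_1^{\max(1,T)}C\tau^{-q/2}\,d\tau .\tag{2}$$
This is at most $C$ if $q\ge3$, and at most $C\log(2+T)$ if $q=2$.

Take $T$ to be a large constant times $N$. With probability at least $\frac34$, every vertex has $\kappa_v^{-2}\le T$. The expectation of $X$ restricted to this event is at most $CS$ times the bound (2), so Markov's inequality gives the first claim. Taking $T=1/s_e$ instead gives $\mathbb EX_e\le C\,h(s_e)$, and Jensen's inequality gives the second. □

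Now let $\rho$ be optimal and let $x_v\in\mathbb R^D$ be the mean of $\rho_v$. Then $|x_v-x_w|\le C\,\mathcal W_2(\rho_v,\rho_w)$, and $f_v=P(x_v)$ agrees with the labels. Applying Proposition 4 with $s_e=|x_v-x_w|^2$ and $X_e=d(f_v,f_w)^2$ proves the upper bounds of the Theorem.

### 3.2. The Cost of a Vortex

From here to the end of §4, assume that $M$ is not simply connected. Let $\lambda>0$ be the least length of a noncontractible loop, and fix a noncontractible Lipschitz loop $\gamma:\mathbb R/\mathbb Z\to M$.

Let $\square_m$ be the grid graph on $\{0,\dots,m\}^2$, with weight $m$ on its $4m$ boundary edges and weight $1$ on the interior edges.

**Proposition 5.** *Let $f$ map the vertices of $\square_m$ to $M$, and extend it along each edge by a shortest geodesic. If the boundary loop is noncontractible, then $\mathcal E[f]\ge\frac{\lambda^2}{32}\log m$.*

*Proof.* Write $d_e$ for the length of the image of $e$, and fix $1\le s\le m$. For each residue $j$ modulo $s$, the horizontal and vertical lines with coordinate congruent to $j$ cut the square into rectangles with sides at most $s$. One of these rectangles has a noncontractible boundary, since otherwise the outer loop would bound a disk.

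That boundary has at most $4s$ edges and length at least $\lambda$. Its edges with $d_e\ge\lambda/(8s)$ therefore have total length at least $\lambda/2$, and each of them satisfies $d_e\le8sd_e^2/\lambda$. An interior edge occurs for just one residue $j$, and a boundary edge for at most $s$. Summing over $j$ gives
$$\frac{s\lambda}2\le\sum_{\substack{e\text{ interior}\\ d_e\ge\lambda/(8s)}}d_e+\frac{8s^2}{\lambda}\sum_{e\text{ boundary}}d_e^2 .$$
Divide by $s^2$ and sum over $s$. Since $\sum_{s\ge x}s^{-2}\le2/x$ for every $x>0$, we obtain
$$\frac\lambda2\log m\le\frac{16}\lambda\sum_{e\text{ interior}}d_e^2+\frac{8m}\lambda\sum_{e\text{ boundary}}d_e^2\le\frac{16}\lambda\,\mathcal E[f].\qquad□$$

Distributions avoid this cost by spreading out around the loop.

**Proposition 6.** *We have $\mathrm{gap}_M(N)\ge c\log N$.*

*Proof.* For $z=re^{2\pi i\theta}$ in the unit disk, define $\nu_z\in\mathrm{Prob}(\mathbb R/\mathbb Z)$ as follows.

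- If $r\le\frac12$, let $\nu_z$ have density $1+r\cos2\pi(y-\theta)$.
- If $r\ge\frac12$, let $\nu_z$ be the law of $\theta+2(1-r)Y$, where $Y$ has density $1+\frac12\cos2\pi y$ on $[-\frac12,\frac12]$.

The definitions agree at $r=\frac12$, and $\nu_z=\delta_\theta$ at $r=1$. On the inner disk the densities are at least $\frac12$, and their CDFs on $[0,1]$ differ by at most $|z-z'|$. The inverse CDFs thus differ by at most $2|z-z'|$. On the annulus we couple through $Y$. Hence $z\mapsto\nu_z$ is Lipschitz for $\mathcal W_2$.

Scale $\square_m$ to the unit square and identify it with the disk by a fixed bi-Lipschitz map. Put $\rho_z=\gamma_\#\nu_z$, and use the Dirac masses on the boundary as labels. Every edge has Wasserstein length at most $C/m$, so $\mathrm{WP}\le C$. For large $m$ the boundary polygon is homotopic to $\gamma$, so Proposition 5 gives $\mathrm{OPT}\ge c\log m$. The graph has $(m+1)^2$ vertices. □

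## 4. Optimality

Proposition 5 suggests a way to encode computation. A cycle of unlabeled vertices represents an unknown element of $\pi_1(M)$. A square glued along several cycles represents an equation, and violating it costs a logarithm. Since $\pi_1(M)$ can be any finitely presented group, we need equations that are hard in all groups at once.

### 4.1. Equations in Arbitrary Groups

A *system* is a rational probability distribution on finitely many nonempty words of length at most $8$. The letters are variables and one distinguished letter $g$, and may appear inverted. A word is *violated* by an assignment if it does not evaluate to the identity, written $\mathrm{id}$. We say that a system is:

- *$\eta$-solvable* if some assignment in the additive group $\mathbb Z$, with $g=1$ and all values in $[-4,4]$, violates weight at most $\eta$;
- *$\delta$-unsolvable* if, in every group, every assignment with $g\ne\mathrm{id}$ violates weight at least $\delta$.

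Hardness of equations is known over finite groups (Håstad, 2001; Engebretsen et al., 2004) and over the integers (Guruswami & Raghavendra, 2009). It is known with very small $\eta$ over $\mathbb Z/2$ (Khot & Ponnuswami, 2006; Harsha et al., 2019). We need very small $\eta$, arbitrary groups, and bounded integer solutions together.

Our argument follows Khot and Ponnuswami in combining a product construction, which goes back to Arora et al. (1997), with parallel repetition and linearity testing. It alternates amplification with composition as in Dinur (2007). We use two published facts.

**Label cover** (Arora et al., 1998; Raz, 1998). There is $\alpha>0$ such that, for infinitely many $R$, 3SAT reduces in polynomial time to the following problem. Each edge $(u,v)$ of a bipartite graph carries a map $\pi_{uv}:[R]\to[R]$, and a labeling $\ell$ satisfies the edge if $\pi_{uv}(\ell_u)=\ell_v$. Satisfiable formulas yield instances in which all edges can be satisfied. For other formulas, at most a fraction $R^{-\alpha}$ can be satisfied.

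**Parallel repetition** (Rao, 2011; in this form, Dinur & Steurer, 2014). Consider a finite two-player game in which, for each pair of questions, each answer of the first player is accepted with at most one answer of the second. If its value is at most $1-\beta$, then its $t$-fold parallel repetition has value at most $(1-\beta^2/16)^t$.

We pass through an intermediate object. A *block system of rank $r$* is a distribution on constraints $(u,v,A,B)$. Here $u$ and $v$ are *blocks*, and $A,B$ are integer matrices of the same shape, with $r$ rows, at most $r$ columns, and entries in $[-r,r]$. An assignment in a group $H$ consists of an element $g\in H$ and a homomorphism $\phi_u:\mathbb Z^r\to H$ for each block. With $e_0,\dots,e_{r-1}$ the standard basis, the constraint is satisfied if
$$\phi_u(e_0)=g\quad\text{and}\quad\phi_u\circ A=\phi_v\circ B .$$

A block system is *$\eta$-solvable* if some assignment in $\mathbb Z$, with $g=1$ and all $|\phi_u(e_i)|\le r$, violates weight at most $\eta$. It is *sound* if, in every group, every assignment with $g\ne\mathrm{id}$ violates weight at least $\frac1{10}$.

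The next proposition returns from blocks to short words and small values. Its loss is only polylogarithmic in the rank, which is what allows us to iterate.

**Proposition 7.** *There is an absolute constant $c_0>0$ with the following property. For fixed $r\ge2$, a block system of rank $r$ can be converted in polynomial time into a system. The conversion preserves $\eta$-solvability, and it turns sound block systems into $(c_0/\log^2r)$-unsolvable systems.*

*Proof.* **Short words.** We adapt the linearity test of Blum et al. (1993), whose non-abelian form is studied by Ben-Or et al. (2008). Put $L=100r^3$. Introduce a variable $F_u(a)$ for each block $u$ and each $a\in\{-3L,\dots,3L\}^r$. Sample a constraint, independent uniform points $a,b\in\{1,\dots,L\}^r$, and a uniform zero-one vector $\zeta$. Then choose one of the following equations uniformly:
$$\begin{aligned}
F_u(a)F_u(b)&=F_u(a+b),&&\text{(3)}\\
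F_v(a)F_v(b)&=F_v(a+b),&&\text{(4)}\\
F_u(a)^{-1}F_u(a+e_0)&=g,&&\text{(5)}\\
F_u(a)^{-1}F_u(a+A\zeta)&=F_v(a)^{-1}F_v(a+B\zeta).&&\text{(6)}
\end{aligned}$$
Each is a word of length at most $4$. If the block system is $\eta$-solvable, then $F_u=\phi_u$ violates weight at most $\eta$, using integers of absolute value at most $300r^5$.

Conversely, take any assignment in a group $H$ with $g\neq\mathrm{id}$. Call a block $u$ *good* if (3) fails for at most $1\%$ of the pairs $(a,b)$. Fix a good block and write $F=F_u$.

For an integer vector $z$ with $|z|_1\le r^3$, the laws of $a$ and $a+z$ differ by at most $0.01$ in total variation. With probability at least $0.96$, therefore,
$$F(a+z)F(b)=F(a+b+z)=F(a)F(b+z),$$
and so $F(a)^{-1}F(a+z)=F(b+z)F(b)^{-1}$. Fixing the best $b$ gives an element $\phi(z)$ with
$$\Pr_a\big[F(a)^{-1}F(a+z)=\phi(z)\big]\ge0.96 .\tag{7}$$
Suppose that $z$, $z'$, and $z+z'$ all have $\ell_1$ norm at most $r^3$. Outside an event of probability $0.04+0.05+0.04<1$,
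$$\phi(z)\phi(z')=F(a)^{-1}F(a+z)\cdot F(a+z)^{-1}F(a+z+z')=\phi(z+z').$$
Both ends are independent of $a$, so they are equal. In particular the elements $\phi(e_i)$ commute. By induction on $|z|_1$, the map $\phi$ agrees on this ball with a homomorphism $\phi_u$. Give the blocks that are not good the trivial homomorphism.

Consider a constraint violated by these homomorphisms.

- If $u$ or $v$ is not good, then (3) or (4) fails with probability more than $0.01$.
- If both are good and $\phi_u(e_0)\ne g$, then (5) fails with probability at least $0.96$.
- Otherwise $\phi_u\circ A$ and $\phi_v\circ B$ differ on some basis vector. They cannot agree on two vectors $\zeta$ that differ only in that coordinate, so they differ on at least half of all $\zeta$. Since $|A\zeta|_1,|B\zeta|_1\le r^3$, equation (7) shows that (6) fails with probability at least $0.46$.

For a sound block system, the violated weight is thus at least $1/4000$.

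**Small values.** Choose $p=O(\log r)$ with $2^p>300r^5$. Replace each variable $X$ by *digits* $X_0,\dots,X_{p-1}$. The zeroth digit of $g$ is $g$, and its other digits are empty words.

For each word $w$ above, let $w_i$ be obtained by replacing every letter by its $i$-th digit. Introduce *carry* variables $\chi_1,\dots,\chi_{p-1}$ private to $w$, and let $\chi_0$ and $\chi_p$ be empty. Share the weight of $w$ equally among the words
$$\chi_i\,w_i\,\chi_{i+1}^{-2}\qquad(0\le i<p)\tag{8}$$
and the commutators of all pairs among the digits and carries of $w$. These are $O(p^2)$ words of length at most $7$.

Given values of the digits in any group, define $X=X_0X_1^2\cdots X_{p-1}^{2^{p-1}}$. Suppose that all the words belonging to $w$ hold. Their letters then commute, and multiplying the $2^i$-th powers of (8) shows that $w$ holds. So the violated weight drops by a factor of at most $O(p^2)$.

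Given the integer solution, let the digits of $X$ be the binary digits of $|X|$ times the sign of $X$. If $w$ holds, then $\sum_j2^jw_j=0$ and $|w_j|\le4$. The numbers $\chi_i=2^{-i}\sum_{j<i}2^jw_j$ are then integers in $[-4,4]$ that satisfy (8). If $w$ fails, set its carries to zero. □

We can now drive $\eta$ to zero doubly exponentially while holding $\delta$ fixed.

**Proposition 8.** *There are absolute constants $\delta>0$ and $C_0\in\mathbb N$ with the following property. Given $j\ge0$ and a 3SAT formula of size $s\ge2$, one can compute in time $s^{C_0^{j+1}}$ a system that is $2^{-2^j}$-solvable if the formula is satisfiable, and $\delta$-unsolvable otherwise.*

*Proof.* **The first system.** Take a label cover instance with a large constant $R$, to be fixed below, and put $K=\lfloor R^\alpha/2\rfloor$. Its vertices will be blocks of rank $R+2$. Sample an edge $(u,v)$, and a set $T\subseteq[R]$ containing each label independently with probability $1/K$. The constraint requires
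$$\phi_u(e_0)=g,\qquad\phi_u(e_0)=\phi_v\Big(\sum_{b\in[R]}e_b\Big),\qquad\phi_u\Big(\sum_{\pi_{uv}(a)=b}e_a\Big)=\phi_v(e_b)\quad(b\in[R]),\tag{9}$$
together with $\phi_u(\sum_{a\in T}e_a)=\mathrm{id}$.

If a labeling satisfies every edge, let each block send $e_0$ and the basis vector of its label to $1\in\mathbb Z$, and the other basis vectors to $0$. This violates weight $1/K$.

Suppose instead that the formula is unsatisfiable. Take any assignment with $g\ne\mathrm{id}$, and put $I_u=\{a\in[R]:\phi_u(e_a)\ne\mathrm{id}\}$. If (9) holds, then $\emptyset\ne I_v\subseteq\pi_{uv}(I_u)$. Label each vertex by a uniform element of its set, or arbitrarily if the set is empty. Any edge on which (9) holds and $|I_u|<K$ is satisfied with probability at least $1/K$. Such edges therefore form a fraction at most $KR^{-\alpha}\le\frac12$.

On every other edge, either (9) fails or $|I_u|\ge K$. In the latter case, generate $T$ by first selecting labels with probability $2/K$ and then keeping each with probability $\frac12$. The first stage meets $I_u$ with probability at least $1-e^{-2}$. When it does, $\phi_u(\sum_{a\in T}e_a)\ne\mathrm{id}$ with probability at least $\frac12$. The violated weight is at least $(1-e^{-2})/4$, so the block system is sound.

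Proposition 7 now gives a system that is $(1/K)$-solvable or $\delta$-unsolvable, according to the formula, where $\delta:=c_0/\log^2(R+2)$.

**Squaring.** Given a system, make a private copy of all its variables for each word $w$. Sample two words $w,w'$ independently. In $w'$, replace each variable by its copy belonging to $w$, and replace $g$ by the word $w$ in the original letters. The resulting words have length at most $64$.

Suppose that the original system is $\delta$-unsolvable and $g\ne\mathrm{id}$. Then $w\ne\mathrm{id}$ with probability at least $\delta$. For each such $w$, the same property applies to its private copy, with $w$ in the role of $g$. The new words therefore have violated weight at least $\delta^2$.

Suppose instead that an integer assignment $a$ shows the original system to be $\eta$-solvable. Give the copy of $x$ belonging to $w$ the value $a_x\,w(a)\in[-128,128]$. The new word evaluates to the product $w(a)\,w'(a)$, so the violated weight is at most $\eta^2$.

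**Restoring $\delta$.** Fix a group and an element $g\neq\mathrm{id}$, and consider the following game. The first player receives a random new word and assigns values to its letters. The second receives a uniformly chosen letter of that word and assigns it a value. They win if the first player gives $g$ its prescribed value, satisfies the word, and agrees with the second.

The second player's strategy is an assignment of the variables. In the unsolvable case the value of the game is therefore at most $1-\delta^2/64$. After $t=\lceil2^{16}\delta^{-4}\rceil$ parallel repetitions it is at most $1/e$. The cited theorem applies even to infinite groups, because any fixed pair of strategies uses only finitely many elements.

We record the repeated game as a block system of rank $128t$, whose description does not depend on the group. Its blocks are the $t$-tuples of questions.

- A tuple of words uses $e_0$ for $g$, and has one coordinate for each variable of each word.
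- A tuple of letters has one coordinate for each entry.
- The constraint says that $\phi_u(e_0)=g$, that $\phi_u$ sends the exponent-sum vector of each word to $\mathrm{id}$, and that the two blocks agree on the chosen letters.

An assignment of homomorphisms defines strategies that win whenever the constraint holds. Hence the block system is sound in the unsolvable case. In the solvable case it is $t\eta^2$-solvable, by a union bound. We apply Proposition 7 to it.

**Iteration.** Since $t=O(\log^8R)$, we may fix $R$ so that $128t\le R+2$ and $t/K\le\frac12$. One round of squaring and restoring then preserves $\delta$-unsolvability and replaces $t\eta$ by $(t\eta)^2$. After $j$ rounds, $\eta\le2^{-2^j}$. Each round takes time bounded by one fixed polynomial in the size of its input, which gives the stated running time. □

### 4.2. Application to Propagation

We now realize a system as a graph.

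**Proposition 9.** *Given a system and a sufficiently large integer $n$, one can construct an instance with $O(n^2)$ vertices per word and total weight $\Theta(n^2)$ such that:*

- *if the system is $\eta$-solvable, then $\mathrm{OPT}\le C(1+\eta\log n)$;*
- *if the system is $\delta$-unsolvable, then $\mathrm{OPT}\ge c\,\delta\log n$.*

*Proof.* Pad every word to length $8$ with a blank letter. Create a root labeled $\gamma(0)$ and, for each letter in use, an oriented cycle of $n$ edges through the root. Label the cycle of $g$ by the points $\gamma(i/n)$, and the blank cycle by $\gamma(0)$. All other vertices are unlabeled.

For each word, take a copy of $\square_{2n}$ and multiply its weights by the probability of the word. Glue its boundary, which has $8n$ edges, along the cycles that spell the word, traversing inverted letters backwards. Weights add on identified edges, so the energy of a map is the average of its energies on the squares.

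Suppose that the system is $\delta$-unsolvable. Given $f$, choose a shortest geodesic for each edge. Each cycle then determines an element of $\pi_1(M,\gamma(0))$. The blank receives the identity and, for large $n$, the letter $g$ receives $[\gamma]\ne\mathrm{id}$. Words of total weight at least $\delta$ are violated, and their squares have noncontractible boundaries. Proposition 5 gives the lower bound.

Suppose that an assignment $a$ shows the system to be $\eta$-solvable, and give the blank the value $0$. We define $f=\gamma\circ\theta$, where $\theta$ takes values in $\mathbb R/\mathbb Z$. At the $i$-th vertex of the cycle of $x$, put $\theta=a_xi/n$. This agrees with the labels. It changes by at most $4/n$ along each boundary edge, so the boundary of each square costs at most $C$.

If a word holds, then $\theta$ lifts to a real function on the boundary of its square. Distance along the boundary is at most twice the grid distance, so the lift is $(8/n)$-Lipschitz for the grid distance. Extend it to the square with the same Lipschitz constant. The energy of the square is at most $C$.

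If a word fails, interpolate $\theta$ along the boundary edges and extend it constantly along rays from the center, giving the center any value. There are $O(i)$ edges at distance about $i$ from the center, and each has image of length $O(1/i)$. The energy of the square is at most $C\log n$. Averaging over the words gives the upper bound. □

*Proof of parts 3 and 4 of the Theorem.* For part 3, take the least $j$ with $2^{2^j}\ge\log^2s$, and put $n=s^{C_0^{j+1}}$. Then $C_0^{j+1}=(\log\log s)^{O(1)}$, so $2^{-2^j}\log n\le1$ for large $s$. Propositions 8 and 9 produce, in time $n^{O(1)}$, an instance with $N=O(n^3)$ vertices. It has $\mathrm{OPT}\le C$ if the formula is satisfiable, and $\mathrm{OPT}\ge c\log n$ otherwise. An approximation within a small enough multiple of $\log N$ distinguishes the two cases.

For part 4, let $n=\lceil C_1/\sqrt\varepsilon\rceil$ with $C_1$ a large constant, and fix $j$ with $2^{-2^j}\log n\le1$. Both numbers are independent of $s$, so the reduction takes polynomial time. After normalizing the weights, the two cases become $\mathrm{OPT}\le C/n^2\le\varepsilon$ and $\mathrm{OPT}\ge c(\log n)/n^2\ge c'h(\varepsilon)$. □

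## 5. Generalization

Edges often carry measurements of relative orientation. Given matrices $O_e$ in a group $\Gamma$, *least-squares synchronization* minimizes
$$\sum_{e=(v,w)}\omega_e\,\|x_v-O_ex_w\|^2\quad\text{over }x:V\to\Gamma,\tag{10}$$
in the Frobenius norm. The case $\Gamma=SO(2)$ is angular synchronization (Singer, 2011), and $\Gamma=SO(3)$ is rotation averaging.

The same dichotomy appears here. For the algorithm we use the Gaussian rounding of Bandeira et al. (2016) with one column removed, which raises the codimension of its singular set.

**Proposition 10.** *Fix $k\ge2$. Problem (10) has a randomized polynomial-time $O(\log N)$-approximation for $SO(k)$, and an $O(1)$-approximation for $SU(k)$. For $SO(k)$, normalized instances of optimum $\varepsilon$ can be solved with expected cost $O(h(\varepsilon))$, and parts 3 and 4 of the Theorem hold for (10).*

*Proof.* The manifold $SO(k)$ is not simply connected, and its geodesic and Frobenius distances are comparable. Given a propagation instance, merge the labeled vertices into one vertex $*$, and substitute $y_vx_*$ for each label $y_v$. This gives an instance of (10), possibly with loops. Multiplying every $x_v$ on the right by $x_*^{-1}$ preserves the cost and restores the labels. The hardness statements follow.

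For the algorithm, relax each $x_v$ to a $k\times kN$ matrix $Y_v$ with orthonormal rows, real for $SO(k)$ and complex for $SU(k)$. This is a semidefinite program in the Gram matrix. For an optimal solution put $\Delta_e=Y_v-O_eY_w$ and $s_e=\|\Delta_e\|^2$. Then $\sum_e\omega_es_e$ is at most the optimum of (10).

Let $Z$ be a standard Gaussian $kN\times(k-1)$ matrix. Each $\xi_v=Y_vZ$ is a standard Gaussian $k\times(k-1)$ matrix. Let $\Phi(\xi)$ be the polar factor $\xi(\xi^*\xi)^{-1/2}$, completed by the unique last column that puts it in $\Gamma$. Output $x_v=\Phi(\xi_v)$, and note that $\Phi(O\xi)=O\Phi(\xi)$ for $O\in\Gamma$.

Differentiating the polar decomposition shows that $\|D\Phi(\xi)\|\le C/\sigma(\xi)$, where $\sigma$ is the least singular value. Arguing as for (1), the edge $e=(v,w)$ costs at most $C\min(1,\|\Delta_eZ\|^2/\sigma(\xi_v)^2)$. In the decomposition $Z=Y_v^*\xi_v+(I-Y_v^*Y_v)Z$, the second term is independent of $\xi_v$. Hence
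$$\mathbb E\big[\|\Delta_eZ\|^2\mid\xi_v\big]\le s_e\big(\|\xi_v\|^2+k\big).$$
The second hypothesis of Proposition 4 therefore holds with $\kappa_v^2=\sigma(\xi_v)^2/(\|\xi_v\|^2+k)$.

It remains to bound the tail of $\kappa_v$. Let $\tau_i$ be the distance from the $i$-th column of $\xi_v$ to the span of the others. It is the norm of a two-dimensional real or complex Gaussian, independent of $\|\xi_v\|^2-\tau_i^2$. Some $i$ has $\tau_i^2\le k\,\sigma(\xi_v)^2$. If $\kappa_v\le t$ and $kt^2\le\frac12$, this index satisfies
$$\tau_i^2\le2kt^2\big(\|\xi_v\|^2-\tau_i^2+k\big).$$
For each $i$, this event has probability $O(t^2)$ in the real case and $O(t^4)$ in the complex case. Proposition 4 applies with $q=2$ and $q=4$ respectively. □

## 6. Algorithm Details

The manifold is fixed, and we count an evaluation of its distance or of the maps in Proposition 3 as one operation. Convex programs are solved up to the usual arbitrarily small additive error. The hardness results need only that the labels $\gamma(i/n)$ can be written down efficiently to accuracy $O(1/n)$, since errors of that size affect only the constants in Proposition 9. They apply to randomized algorithms under the corresponding randomized assumptions.

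The rounding in §3.1 uses only the means of the distributions. The Euclidean harmonic extension of the labels also lies in the convex hull of $M$, and its energy is no larger than that of the means. Rounding it gives the same guarantees, so $D$ Laplacian solves can replace the linear program. On the unit circle the rounding is especially simple: choose $a$ uniformly in the disk of radius $\frac12$, and move each value along the ray from $a$ until it meets the circle.

The ratios $C$ and $C\log N$ can also be attained deterministically. Their proof uses the tail bound on $\kappa$ only for $t\ge cN^{-1/2}$. It therefore suffices to try every shift in a grid with spacing of that order and keep the best result.

## 7. Conclusion

Peaked labels need not stay peaked under Wasserstein propagation. The resulting loss in energy is bounded on simply connected closed manifolds and logarithmic on all others. Under standard complexity assumptions, every efficient method suffers the same logarithmic loss, because loops in the label space can encode equations.

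Three questions remain open. We have not determined the sharp constants, even for the circle or the two-sphere. We have not classified the simply connected manifolds, if any, that admit approximation factors arbitrarily close to one. Finally, part 4 of the Theorem assumes only P ≠ NP, while part 3 assumes slightly more. A polynomial-size version of Proposition 8 with $\eta\le1/\log s$ would remove the difference.
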